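# An Exponential Lower Bound for Optimization Based QoS Routing with Piggybacked Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The QoS routing algorithm of Lin and Shroff performs $K$ updates of the link costs between two proximal updates. When all costs are current, it converges for every $K$ if the stepsizes are small. We study its deterministic version when the paths of one class report costs of different ages, as happens with piggybacking. For revenue maximization, we construct networks with $L$ links, at most three links per path and at most three paths per link, in which a single path's cost is one update old. The optimum is then unstable unless $K=\Omega(2^{L/2}/L)$. This holds for all proximal weights, and for all stepsizes in a range that contains Lin and Shroff's range for finite $K$. For almost all such stepsizes, the routing probabilities fail to converge to the optimum from zero initial costs. Conversely, on nondegenerate revenue problems of the same sparsity, $K=2^{O(L)}$ and a suitable stepsize give local stability under bounded ages. We also prove versions of the lower bound for concave utilities with symmetric parameters, and for linear time-invariant local algorithms with integral action that split traffic according to the reported cost difference.

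## 1 Introduction

Quality of Service routing has to work with link states that are out of date. Lin and Shroff [10] address this difficulty by letting the network solve a global optimization problem online. Each link adjusts an implicit cost according to its load. Each ingress router chooses routing probabilities from the costs of its paths. A proximal term, whose center moves once every $K$ cost updates, keeps the traffic from flapping between paths.

The convergence guarantee in [10] scales well. Any $K\ge1$ will do, and the stepsize bound depends on the topology only through the number of links per path and of paths per link. The guarantee assumes that all costs are current, and its extension to asynchronous operation is left open in [10, Section 6]. The question matters because one of the two implementations proposed there piggybacks the costs on connection requests. The reports from two paths then have no reason to be equally old.

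One would expect a small difference in age to call only for a smaller stepsize, or a somewhat larger $K$. We show that it can call for an exponentially large $K$. Our results are as follows.

(1) We give a revenue maximization problem on a ring with one chord and some leaves. Only one class has a choice of paths, and the cost of its longer path is one update old. Unless $K$ is exponential in the number of links, the optimum is unstable for all stepsizes up to a bound that exceeds those of [10] for finite $K$. The value $K=1000$, used in the simulations of [10], fails with 37 links. A variant with two late paths and symmetric parameters covers utilities such as $\ln p$.

(2) An exponentially large $K$ gives local stability on nondegenerate revenue problems with boundedly many links per path and paths per link. For these problems, and for stepsizes in the above range, the worst-case value of $K$ needed for local stability is thus $2^{\Theta(L)}$.

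(3) The obstacle is not specific to this algorithm. It applies, at all gains, to linear time-invariant local rules with integral action, provided the router splits its traffic according to the reported cost difference.

### 1.1 Related Work

For single-path flow control with strongly concave utilities, Low and Lapsley [12] prove that small stepsizes overcome bounded delays. Bianchi et al. [2] and Latafat and Patrinos [9] treat more general coupled problems under strong convexity assumptions. Multi-path objectives lack this property. Lin and Shroff [11] extend their own analysis to continuous time and to measurement noise.

Voice [16] shows that delays destabilize a multi-path dual algorithm that has no proximal term, and he recovers local stability by changing the fairness criterion. Hale et al. [7] simulate a primal-dual method that oscillates when agents hold different multipliers. Hendrickson and Hale [8] show that nearby multipliers can have distant primal responses. These are the closest negative results that we know. They do not give a lower bound on the separation of time scales, and we know of no earlier bound of this kind that grows with the network while the delay stays at one step.

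Our tools have classical origins. The sensitivity of a determinant to one entry is Bristol's relative gain [3], whose link to poor robustness is studied in [6]. Evaluating a sum of reciprocal closed-loop poles from low-frequency data is the idea of Truxal's formula [13]. Zero-one matrices with exponentially large inverses are well known [5]. The upper bound uses the standard energy argument for partially asynchronous gradient methods [1, 14], and Appendix E follows an idea of Vinnicombe [15].

Section 2 gives the model and Section 3 the bounds on $K$. Section 4 considers other implementations. The proofs are in the Appendix.

## 2 Routing with Costs of Different Ages

### 2.1 The Model

We use the formulation of [10, Appendix B]. There are $L$ links, with capacities $R=[R^l]$. Class $i$ has demand $d_i$ and sends rate $x_{ij}$ on its path $j$, so that its routing probabilities are $x_{ij}/d_i$. Let $H=[H^l_{ij}]$ be the link-path incidence matrix, and let $C_i=\{x_i\ge0:\sum_jx_{ij}\le d_i\}$. The problem is

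$$\max_{x_i\in C_i}\ \sum_i f_i\Big(\sum_j x_{ij}\Big)\quad\text{subject to}\quad Hx\le R, \tag{1}$$

where $f_i(x)=d_iv_iU(x/d_i)$. The *revenue problem* is the case $U(p)=p$, that is, $f_i(x)=v_ix$. Every path has at most $\mathcal L$ links, and every link carries at most $\mathcal S$ paths.

### 2.2 The Algorithm

Let $q(m)$ be the vector of link costs after $m$ dual updates. If the report from path $(i,j)$ has *age* $\tau_{ij}(m)\in\{0,\dots,D\}$, the ingress router sees the cost

$$\hat q_{ij}(m)=\sum_l H^l_{ij}\,q^l(m-\tau_{ij}(m)).$$

With proximal weight $c_i>0$ and center $y_i$, its response is

$$X_i(\hat q,y)=\arg\max_{x_i\in C_i}\Big\{f_i\Big(\sum_jx_{ij}\Big)-\sum_j\hat q_{ij}x_{ij}-\frac{c_i}2\|x_i-y_i\|^2\Big\}.$$

Let $A=\operatorname{diag}(\alpha^l)$ contain the stepsizes, and let $\beta_i\in(0,1]$ be relaxation factors. The basic algorithm has $\beta_i=1$.

**Algorithm $\mathcal A$.** In round $t$:

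- A1) For $m=tK,\dots,(t+1)K-1$, set $x(m)=X(\hat q(m),y(t))$ and $q(m+1)=[q(m)+A(Hx(m)-R)]^+$.
- A2) Set $y_i(t+1)=(1-\beta_i)y_i(t)+\beta_iX_i(\hat q((t+1)K),y(t))$.

When all ages are zero, Propositions 2 and 5 of [10] give convergence for finite $K$ if $\max_l\alpha^l<\gamma_K\min_ic_i/(\mathcal{SL})$. Here $\gamma_1=1/2$, and $\gamma_K=4/(5K(K+1))$ for $K>1$.

The *state* at the start of round $t$ consists of $y(t)$ and $q(tK),\dots,q(tK-D)$. An optimal primal-dual pair of (1) is a *stationary point*, whatever the ages. It is *unstable* if trajectories that start arbitrarily close to it can leave some fixed neighborhood. It is *locally exponentially stable* if, from all nearby states, the distance after $t$ rounds is at most $C\rho^t$ times the initial distance, for some $C$ and some $\rho<1$.

## 3 The Number of Dual Updates

### 3.1 The Network

Fix an even $n\ge4$. The network $\mathcal N_n$ has $L=2n+1$ undirected links:

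- ring links $b_0,\dots,b_n$, where $b_k$ joins nodes $k$ and $k+1$ modulo $n+1$;
- links $a_1,\dots,a_{n-1}$, where $a_k$ joins node $k$ to its own leaf;
- a chord $a_n$, which joins nodes $n$ and $1$.

There are also $L$ classes. For each $k=1,\dots,n$ there are two single-path classes, with paths

$$(a_{k-1},b_{k-1},a_k)\quad\text{and}\quad(a_{k-1},b_{k-1},b_k),$$

where $a_0$ is omitted. Class 0 travels from node $n$ to node 1. It has a *direct path* $(a_n)$ and a *long path* $(b_n,b_0)$. Thus $\mathcal S=\mathcal L=3$.

Every demand is 2, and the capacity of a link is the number of paths through it. Let $q^*$ equal 2 on $a_n$ and 1 on the other links. For a single-path class, let $v_i$ be the cost of its path under $q^*$. Let $v_0=3$. We consider the revenue problem.

Define an $L\times L$ matrix $E$ with one column per class. The column of a single-path class is the incidence vector of its path. Column 0 is the incidence vector $h$ of the long path minus that of the direct path. Let $e_0$ be the unit vector of class 0.

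Suppose that $w$ is orthogonal to all the single-path columns. Induction on $k$ gives

$$w^{a_k}=w^{b_k}=-(-2)^{k-1}w^{b_0},\qquad k=1,\dots,n,$$

and so $(E^Tw)_0=w^{b_0}$. It follows that $E$ is invertible. Taking $w^{b_0}=1$, we obtain

$$h^TE^{-T}e_0=1+2^{n-1}. \tag{2}$$

Let $x^*$ send rate 1 on every path. Then $(x^*,q^*)$ satisfies the optimality conditions, with multiplier 1 for the demand constraint of class 0. By complementary slackness and the invertibility of $E$, it is the only optimal pair.

### 3.2 The Lower Bound

Call the stepsizes *admissible* if

$$0<\alpha^l\le c_i/9\quad\text{whenever class } i \text{ uses link } l. \tag{3}$$

Since $\mathcal{SL}=9$, this includes all the stepsizes that [10] allows for finite $K$.

**Proposition 1** *In $\mathcal N_n$, let the long path have age 1 and every other path age 0. Suppose that*

$$K\Big(L+5+\sum_i\frac1{\beta_i}\Big)<2^{n-1}. \tag{4}$$

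*1) For all weights $c_i>0$ and all admissible stepsizes, the unique stationary point of algorithm $\mathcal A$ is unstable.*

*2) Fix also the weights $c_i$ and any initial state with $q(0)\ne q^*$. For Lebesgue-almost every admissible vector of stepsizes, $x(m)$ does not converge to $x^*$.*

When all $\beta_i=1$, condition (4) reads $K<2^{n-1}/(4n+7)$. For $n=18$, that is, for 37 links, it covers every $K\le1659$. With relaxation, stability still requires $K/\min_i\beta_i$ to be exponential.

The idea is as follows. Let $z$ denote the forward shift in time. The late report replaces the matrix $E$, as the routers see it, by $E(z)=E-(1-z^{-1})he_0^T$. By (2) and the matrix determinant lemma,

$$z\det E(z)=\big(1-2^{n-1}(z-1)\big)\det E. \tag{5}$$

Near $z=1$, one step of delay thus affects the determinant as a delay of about $2^{n-1}$ steps would. To exploit this for all admissible parameters at once, we compute $\sum_j1/(1-\lambda_j)$ over the eigenvalues of one round. The stepsizes and weights cancel from the dominant term, and (4) makes the sum negative. Appendix A has the details.

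Strictly concave utilities do not remove the difficulty.

**Proposition 2** *Let $U$ be concave and differentiable on $(0,1]$, with $U'(1)>0$. For each even $n\ge4$ there is an instance of (1) with utility $U$, with $6n+2$ links (some parallel), and with $\mathcal S=\mathcal L=3$. It is built from two copies of $\mathcal N_n$, and only the two long paths are late, each by one update. If the two copies use the same parameters $\alpha^l,c_i,\beta_i$, and these satisfy (3) and (4), then the unique stationary point is unstable.*

The proof is in Appendix B.

### 3.3 An Exponential Upper Bound

Call a revenue problem *nondegenerate* if, at some optimal solution, the tight constraints are linearly independent, are as numerous as the variables, and all have positive multipliers. The problem on $\mathcal N_n$ is nondegenerate.

**Proposition 3** *Consider a nondegenerate revenue problem with arbitrary time-varying ages at most $D$, where $D\ge1$. Let $c_i=c$, $\beta_i=1$ and $\alpha^l=c/(4D\mathcal{SL})$. The stationary point of algorithm $\mathcal A$ is locally exponentially stable if*

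$$K\ge12\,D\ln(42D)\,L\,\mathcal S\,(2\mathcal L)^L.$$

The proof is in Appendix C.

*Remark:* Take $\beta_i=1$ and $D=1$, and consider all nondegenerate revenue problems with at most $L$ links and $\mathcal S=\mathcal L=3$. Let $K^*(L)$ be the least $K$ for which each of them has weights and admissible stepsizes giving local exponential stability under every age pattern. Propositions 1 and 3 show that

$$\Omega(2^{L/2}/L)\le K^*(L)\le O(L\,6^L).$$

With current costs, $K=1$ already gives convergence.

## 4 Implementational Issues

### 4.1 Other Local Rules

One might try to repair the algorithm by filtering, extrapolation or momentum. Consider $\mathcal N_n$ near its optimum, with the ages of Proposition 1. Let $u=q-q^*$. Let $\xi_i$ be the rate deviation of class $i$, measured on the long path for class 0. We assume that class 0 stays fully admitted and responds only to the difference of its two reported costs. The links then observe $E\xi$, and the classes observe $E(z)^Tu$.

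Suppose that they follow causal linear rules

$$(z-1)Q_l(z)u_l=N_l(z)(E\xi)_l,\qquad (z-1)\tilde Q_i(z)\xi_i=-\tilde N_i(z)\big(E(z)^Tu\big)_i. \tag{6}$$

Here $Q_l,N_l,\tilde Q_i,\tilde N_i$ are real polynomials, and no numerator vanishes at 1. The factors $z-1$ are the integral action that makes a resting point satisfy the optimality conditions exactly.

Define the *lead* of a rule with numerator $N$ to be $N'(1)/N(1)$. Multiplying a numerator by a gain does not change its lead.

**Proposition 4** *If the leads of the $2L$ rules in (6) sum to less than $2^{n-1}$, then (6) has an exponentially growing solution.*

The proof is in Appendix D. The lead equals $\sum1/(1-\zeta)$, summed over the zeros $\zeta$ of $N$. Hence, if the numerators have degree at most $k$, stability requires a zero within distance $2Lk/2^{n-1}$ of 1. In particular, no fixed finite collection of such rules is stable on every $\mathcal N_n$, even if every gain is tuned to the network.

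Algorithm $\mathcal A$ with $K=1$ has $N_l=\alpha^l$, and $\tilde N_i$ is proportional to $(1+\beta_i)z-1$. For $\beta_i=1$ the total lead is $2L$. Since $26<32$, this algorithm is unstable on the 13-link network $\mathcal N_6$ for *all* positive stepsizes and weights. The same holds for the Chambolle–Pock method [4] with one stepsize per link and per class, because its extrapolated rates obey the same linear equations.

### 4.2 Equalizing the Ages

A router that knows the ages of its reports can hold back the fresher one, and so escape the assumption made in Section 4.1. On our networks this helps, although it makes the information older.

**Proposition 5** *In $\mathcal N_n$, let $K=1$ and $\beta_i=1/2$, and let $0<\alpha^l\le c_i/50$ whenever class $i$ uses link $l$. Suppose that the two paths of class 0 have the same constant age, 0 or 1, and that all other ages are 0. Then the stationary point is locally exponentially stable, whatever the size $n$.*

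The proof is in Appendix E. With the same parameters and only the long path late, the total lead is $3L$, so Proposition 4 gives instability for every even $n\ge8$.

## 5 Conclusion and Future Work

The size-independent guarantee of [10] does not extend to path costs of unequal ages. For sparse nondegenerate revenue problems and admissible stepsizes, a difference of one update raises the number of dual updates needed for local stability from one to $2^{\Theta(L)}$. The lower bound does not apply to the other implementation in [10], in which the costs are advertised periodically, as long as each router uses a single snapshot.

Three questions remain. (1) The base of the exponential is not determined. (2) Our upper bound is local, and a global version would be useful. (3) The instability may develop slowly, and we have not estimated the revenue that it loses.

## Appendix

## A Proof of Proposition 1

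### A.1 Preliminaries

For the revenue problem, $X_i$ is the projection of $y_i+(v_i\mathbf 1-\hat q_i)/c_i$ onto $C_i$. Near the stationary point, all link costs are positive, the single-path rates are interior, and class 0 is fully admitted and uses both paths. The algorithm is therefore exactly linear there.

Let $\eta_i=y_i-1$ for a single-path class, and let $\eta_0=(y_{0,\rm long}-y_{0,\rm direct})/2$. The remaining coordinate $y_{0,\rm long}+y_{0,\rm direct}-2$ is multiplied by $1-\beta_0$ in each round and affects nothing else.

Let $V$ be diagonal, with $V_{00}=2c_0$ and $V_{ii}=c_i$ otherwise. Let $B=\operatorname{diag}(\beta_i)$ and $s(m)=h^T(q(m)-q(m-1))$. With $u$ and $\xi$ as in Section 4.1, a dual update is

$$\xi=\eta-V^{-1}(E^Tu-e_0s),\qquad u^+=u+AE\xi,\qquad s^+=h^TAE\xi. \tag{7}$$

After $K$ such updates, $\xi$ is evaluated once more from (7), and

$$\eta^+=\eta+B(\xi-\eta). \tag{8}$$

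Let $M$ be the resulting map of one round on $(u,s,\eta)\in\mathbb R^{2L+1}$, and let $\chi(\lambda)=\det(\lambda I-M)$.

### A.2 Proof of Part 1

**Lemma 6** *For admissible stepsizes, $\chi(1)\neq0$ and*

$$\frac{\chi'(1)}{\chi(1)}\le\sum_i\frac1{\beta_i}+L+5-\frac{2^{n-1}}K .$$

*The same holds if the diagonal entries of $V$ are increased.*

**Proof:** Since $E$ is invertible, we may use the coordinates $(\xi,\sigma,\eta)$, where $\sigma=s/V_{00}$. Put $G=V^{-1}E^TAE$ and $r^T=h^TAE/V_{00}$. By (7), a dual update acts on $(\xi,\sigma)$ by

$$F=\begin{bmatrix}I-G+e_0r^T&-e_0\\ r^T&0\end{bmatrix}.$$

*Step 1: the resolvent of $F$.* For $|z|=1$, define $\psi(z)=r^T((z-1)I+G)^{-1}e_0$. With $Y=A^{1/2}EV^{-1/2}$, this becomes

$$\psi(z)=\frac{(A^{1/2}h)^T}{\sqrt{V_{00}}}\;Y\big((z-1)I+Y^TY\big)^{-1}e_0 .$$

By (3), the first factor has norm at most $1/3$. Each row and each column of $Y$ has at most three nonzero entries, all of modulus at most $1/3$. Hence every eigenvalue $g$ of $Y^TY$ lies in $(0,1]$, and the inverse above exists.

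Let $\rho=|z-1|\le2$. Then

$$|z-1+g|^2=(1-g)\rho^2+g^2\ge g\rho/2 .$$

This is clear if $\rho\le2g$. Otherwise it follows from $g(\rho/2-g)\le g(\rho/2)(1-g)\le(1-g)\rho^2$. The singular value decomposition of $Y$ now gives, for $z\ne1$,

$$|\psi(z)|\le\tfrac13\sqrt{2/\rho},\qquad |(z-1)\psi(z)|\le\tfrac23. \tag{9}$$

At $z=1$ the parameters cancel, and (2) gives $\psi(1)=h^TE^{-T}e_0=1+2^{n-1}$.

The system $(zI-F)(\xi,\sigma)=(0,b)$ reads

$$((z-1)I+G)\xi=e_0(r^T\xi-\sigma),\qquad r^T\xi=z\sigma-b.$$

Eliminating $\xi$, we get $(z-(z-1)\psi)\sigma=(1-\psi)b$. The coefficient of $\sigma$ has modulus at least $1/3$, by (9). Taking $b=0$ shows that $zI-F$ is invertible. Taking $b=1$ gives

$$[(zI-F)^{-1}]_{\sigma\sigma}=\frac{1-\psi(z)}{z-(z-1)\psi(z)} .$$

This equals $-2^{n-1}$ at $z=1$. Elsewhere on the unit circle, its modulus is at most $3+\sqrt{2/\rho}$.

*Step 2: averaging over roots of unity.* By Step 1, $I-F^K$ is invertible, and

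$$(I-F^K)^{-1}=\frac1K\sum_{z^K=1}z(zI-F)^{-1}.$$

For $z=e^{2\pi\mathrm ij/K}$ with $1\le|j|\le K/2$, we have $\rho\ge4|j|/K$. The sum of $\sqrt{2/\rho}$ over the roots $z\neq1$ is therefore at most $2\sum_{1\le j\le K/2}\sqrt{K/(2j)}\le2K$. Hence

$$[(I-F^K)^{-1}]_{\sigma\sigma}\le5-2^{n-1}/K. \tag{10}$$

*Step 3: the primal update.* Let $\Pi(\xi,\sigma)=\xi$. The update (8) adds the same vector to $\eta$ and to $\xi$. In the present coordinates, therefore,

$$M=\begin{bmatrix}(I+\Pi^TB\Pi)F^K&-\Pi^TB\\ B\Pi F^K&I-B\end{bmatrix}.$$

Write $B_\lambda=(\lambda-1)I+B$. Taking a Schur complement gives, for $\lambda$ near 1,

$$\chi(\lambda)=\det B_\lambda\cdot\det\big(\lambda I-F^K-(\lambda-1)\Pi^TBB_\lambda^{-1}\Pi F^K\big).$$

Thus $\chi(1)=\det B\,\det(I-F^K)\ne0$. Using $F^K(I-F^K)^{-1}=(I-F^K)^{-1}-I$, we obtain

$$\begin{aligned}\frac{\chi'(1)}{\chi(1)}&=\sum_i\frac1{\beta_i}+\operatorname{tr}\big[(I-\Pi^T\Pi F^K)(I-F^K)^{-1}\big]\\&=\sum_i\frac1{\beta_i}+L+[(I-F^K)^{-1}]_{\sigma\sigma}.\end{aligned}$$

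The lemma follows from (10). *Q.E.D.*

Let $\lambda_j$ be the eigenvalues of $M$. By (4) and Lemma 6,

$$\sum_j\frac1{1-\lambda_j}=\frac{\chi'(1)}{\chi(1)}<0.$$

Some term has negative real part, so **$M$ has an eigenvalue with real part greater than 1**. Since the algorithm agrees with $M$ near the stationary point, Part 1 follows. *Q.E.D.*

### A.3 Proof of Part 2

A trajectory that leaves the linear region could conceivably be returned by the projections exactly onto the stable subspace. We show that this happens only for a null set of stepsizes. We write $M(\alpha)$ and $\chi(\lambda;\alpha)$, both of which are polynomial in $\alpha=[\alpha^l]$.

*Step 1: reduction to a polynomial family.* Suppose that $x(m)\to x^*$. Since $Hx^*=R$, the increments of $q$ tend to zero. The map $X$ is Lipschitz, so the responses in step A2 also tend to $x^*$. Hence $y(t)\to x^*$.

For large $m$, every single-path rate is interior and both rates of class 0 are positive. The optimality conditions for $X$ then give $E^T(q(m)-q^*)\to0$, so $q(m)\to q^*$. Thus, from some round $t_0$ on, the state evolves by $M(\alpha)$ and tends to zero.

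Each projection in the algorithm has finitely many affine pieces. Fix $t_0$ and the list of pieces used before round $t_0$. There are countably many such choices. For each choice, the vector $(u,s,\eta)$ at round $t_0$ is given by a polynomial $w(\alpha)$. It suffices to show that $M(\alpha)^tw(\alpha)$ is unbounded for almost every admissible $\alpha$.

At $\alpha=0$, the polynomial for the cost of link $l$ takes the value $q^l(0)$ or $0$. Since $q^*>0$ and $q(0)\ne q^*$, the $u$-component of $w(0)$ is nonzero. Also, $M(0)$ leaves $u$ unchanged, and

$$\chi(\lambda;0)=\lambda(\lambda-1)^{2L}. \tag{11}$$

*Step 2: an irreducible lowest part.* Give $\mu=\lambda-1$ weight 1 and each $\alpha^l$ weight 2. The *lowest part* of a nonzero polynomial is the sum of its terms of least weight. The lowest part of a product is the product of the lowest parts.

Replace $\alpha$ by $\epsilon^2\alpha$, and put $u=\epsilon u'$ and $s=\epsilon s'$. By (7) and (8), one round acts as

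$$u'\mapsto u'+\epsilon KAE\eta+O(\epsilon^2),\quad s'\mapsto O(\epsilon),\quad \eta\mapsto\eta-\epsilon BV^{-1}E^Tu'+O(\epsilon^2).$$

Hence $\chi(1+\epsilon\mu;\epsilon^2\alpha)=\epsilon^{2L}(p(\mu,\alpha)+O(\epsilon))$, where

$$p(\mu,\alpha)=\det(\mu^2I+A\Theta),\qquad\Theta=KEBV^{-1}E^T.$$

So $p$ is the lowest part of $\chi$. The matrix $\Theta$ is positive definite. Its entries at $(b_{k-1},a_k)$ and $(b_{k-1},b_k)$ are positive for $k=1,\dots,n$, so the graph of its nonzero entries is connected.

We claim that $p$ is irreducible. Let $p=p_1p_2$. Since $p$ has degree one in each $\alpha^l$, each of these variables occurs in exactly one factor. Suppose that $\alpha^l$ and $\alpha^{l'}$ occur in different factors. Comparing the coefficients of $\alpha^l\alpha^{l'}$ at $\mu=1$ gives

$$\Theta_{ll}\Theta_{l'l'}-\Theta_{ll'}^2=\Theta_{ll}\Theta_{l'l'},$$

so $\Theta_{ll'}=0$. By connectivity, one factor is free of $\alpha$. That factor divides $p(\mu,0)=\mu^{2L}$. It must be constant, since $p(0,\alpha)=\det(A\Theta)\not\equiv0$.

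*Step 3: the unstable mode is present.* Let $\phi$ be the monic polynomial in $\lambda$ of least degree, over the field $\mathbb R(\alpha)$, such that $\phi(M)w=0$. Then $\chi=\phi\nu$. By Gauss's lemma, both monic factors have coefficients in $\mathbb R[\alpha]$.

At $\alpha=0$, the $u$-component of the identity $\phi(M)w=0$ gives $\phi(1;0)=0$. So the lowest part of $\phi$ is not constant. By Step 2, the lowest part of $\nu$ is constant, which means that $\nu(1;0)\ne0$. By (11), either $\nu=1$, or $\nu=\lambda-\zeta(\alpha)$ for a real polynomial $\zeta$ with $\zeta(0)=0$.

If $\alpha$ is admissible, so is $\epsilon\alpha$ for $0<\epsilon\le1$, and $\chi(1;\epsilon\alpha)\ne0$ by Lemma 6. In the second case, continuity therefore gives $\zeta(\alpha)<1$. In both cases, the eigenvalue with real part greater than 1 is a root of $\phi(\cdot\,;\alpha)$.

Outside a proper algebraic set of $\alpha$, the vectors $M(\alpha)^kw(\alpha)$ with $0\le k<\deg\phi$ are linearly independent. For such $\alpha$, $\phi(\cdot\,;\alpha)$ is the minimal polynomial of the vector $w(\alpha)$. It has a root outside the closed unit disc, so $M(\alpha)^tw(\alpha)$ is unbounded. *Q.E.D.*

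## B Proof of Proposition 2

Take two copies of the links and classes of $\mathcal N_n$ on the same nodes. For each of the $2n$ single-path classes $i$ of $\mathcal N_n$, do the following:

- Add a link $\ell_i$ of capacity 3 between the endpoints of class $i$.
- Give both copies of class $i$ the second path $(\ell_i)$.
- Add a class with the single path $(\ell_i)$, demand 2 and revenue $v_i/U'(1/2)$, where $v_i$ is the revenue in $\mathcal N_n$.

Give every two-path class the revenue $5/U'(1)$, so that its marginal utility is at least 5. There are now $6n+2$ links, and $\mathcal S=\mathcal L=3$.

Send rate 1 on every path. Use the costs $q^*$ in each copy and the cost $v_i$ on $\ell_i$. The two paths of any two-path class have the same cost, which is at most 4. Each added class has marginal utility equal to its cost. This pair is therefore optimal.

It is also unique. Every optimal solution fills all links and fully admits the two-path classes, and the invertibility of $E$ then determines the rates. The added classes determine the costs of the links $\ell_i$, and equality of path costs determines the other costs.

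Now perturb the two copies by small opposite amounts, leaving the added links and classes at rest. The two-path classes stay fully admitted, so their responses are linear and do not depend on $U$. Because the copies have equal parameters, their deviations remain opposite and cancel on every $\ell_i$. The added links and classes thus stay at rest.

Each copy then follows (7) and (8), with $V_{ii}=2c_i$ for all $i$. Lemma 6 and (4) again give an eigenvalue with real part greater than 1. *Q.E.D.*

## C Proof of Proposition 3

Let $(x^*,q^*)$ be the optimal pair. Let $\mathcal T$ be the subspace of rate deviations that preserve the tight constraints of the sets $C_i$, and let $P$ be the orthogonal projection onto it. Since all tight constraints have positive multipliers, near the stationary point we have

$$X(\hat q,y)=x^*+P\big(y-x^*-(\hat q-H^Tq^*)/c\big).$$

Sufficiently near that point, the cost of an unsaturated link becomes zero in one step and stays zero, while the other costs stay positive. The first round is a Lipschitz map, uniformly in the ages, and $K>D$. We may therefore start from the second round and discard the unsaturated links.

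Let $H_0$ consist of the $k\le L$ remaining rows of $H$, and put $J=H_0P$. By nondegeneracy, $J$ maps $\mathcal T$ bijectively onto $\mathbb R^k$. If $k=0$, then $P=0$ and the result is immediate, so let $k\ge1$.

*Step 1: conditioning.* The space $\mathcal T$ has a basis of unit vectors and differences of two unit vectors. Let $Z$ have these as its columns, so that $\|Z\|^2\le2k$. Then $H_0Z$ is an invertible integer matrix whose squared Frobenius norm is at most $2\mathcal Lk$.

By the arithmetic-geometric mean inequality, the product of its $k-1$ largest squared singular values is at most $e(2\mathcal L)^{k-1}$. The product of all $k$ is at least 1. Hence

$$\|J\zeta\|^2\ge\frac{\mathcal{SL}}{\kappa}\|\zeta\|^2\quad\text{for }\zeta\in\mathcal T,\qquad\text{where }\kappa=3L\mathcal S(2\mathcal L)^L. \tag{12}$$

*Step 2: one dual update.* Put $\Lambda=\mathcal{SL}/c$, so that $\alpha=1/(4D\Lambda)$ and $\|H\|^2\le c\Lambda$. Let $\eta=y-x^*$ and $u=q-q^*$, and define

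$$\zeta=P\eta-J^Tu/c,\qquad\delta(m)=q(m)-q(m-1),$$

$$\Delta=\sum_{j=0}^{D-1}\|\delta(m-j)\|^2,\qquad\Psi=\Lambda\sum_{j=0}^{D-1}(D-j)\|\delta(m-j)\|^2.$$

The rate deviation is $\zeta+r$, where $r=P(H^Tq-\hat q)/c$. Componentwise, $|H^Tq-\hat q|\le H^T\sum_{j<D}|\delta(m-j)|$. Therefore

$$c\|r\|^2\le\Lambda D\Delta,\qquad\|Jr\|^2\le\Lambda^2D\Delta.$$

A dual update gives $\delta^+=\alpha J(\zeta+r)$ and $\zeta^+=\zeta-J^T\delta^+/c$. Hence

$$\begin{aligned}\frac c2\|\zeta^+\|^2-\frac c2\|\zeta\|^2&\le-\langle J\zeta,\delta^+\rangle+\frac\Lambda2\|\delta^+\|^2\\&=\frac\alpha2\|Jr\|^2-\frac\alpha2\|J\zeta\|^2-\Big(\frac1{2\alpha}-\frac\Lambda2\Big)\|\delta^+\|^2.\end{aligned}$$

Also $\Psi^+-\Psi=\Lambda D\|\delta^+\|^2-\Lambda\Delta$. Let $\Phi=\frac c2\|\zeta\|^2+\Psi$. Adding the two relations, and using (12) and $\Psi\le D\Lambda\Delta$, we obtain

$$\Phi^+\le\Phi-\frac\alpha2\|J\zeta\|^2-\frac78\Lambda\Delta\le\Big(1-\frac1{4D\kappa}\Big)\Phi.$$

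By the assumption on $K$, step A1 multiplies $\Phi$ by at most $\theta=1/(42D)$.

*Step 3: one round.* Let $\Phi_t$ be the value of $\Phi$ at the start of round $t$, and let $\Gamma_t=c\|\eta(t)\|^2$. Step A2 sets $\eta^+=\zeta+r$, and it replaces $\zeta$ by $\zeta+P\eta^+-P\eta$. Since $\Lambda\Delta\le\Psi$, it follows that

$$\Gamma_{t+1}\le4D\theta\,\Phi_t,\qquad\Phi_{t+1}\le3\theta\Phi_t+\tfrac32\Gamma_{t+1}+\tfrac32\Gamma_t.$$

Consequently,

$$\Phi_{t+1}+3\Gamma_{t+1}\le21D\theta\,\Phi_t+\tfrac32\Gamma_t=\tfrac12(\Phi_t+3\Gamma_t).$$

Because $J^T$ is injective, $\Phi+3\Gamma$ is a positive definite quadratic form of the state deviation. It does not increase during step A1. A trajectory that starts close enough therefore stays in the linear region and converges exponentially. *Q.E.D.*

## D Proof of Proposition 4

Write $Q,N,\tilde Q,\tilde N$ for the diagonal matrices formed from the polynomials in (6), and let

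$$\chi(z)=z\det\begin{bmatrix}(z-1)Q(z)&-N(z)E\\ \tilde N(z)E(z)^T&(z-1)\tilde Q(z)\end{bmatrix}.$$

Only one row contains $z^{-1}$, so $\chi$ is a polynomial. Each term of the determinant takes equally many entries from the two diagonal blocks. The terms that take any such entry are therefore $O((z-1)^2)$. By (5),

$$\chi(z)=(\det E)^2\big(1-2^{n-1}(z-1)\big)\prod_lN_l(z)\prod_i\tilde N_i(z)+O((z-1)^2).$$

Thus $\chi(1)\ne0$, and $\chi'(1)/\chi(1)$ equals the total lead minus $2^{n-1}$. This is negative, so $\chi$ has a root $z_0$ with real part greater than 1, as in Appendix A.2.

A null vector of the matrix at $z_0$, multiplied by $z_0^m$, solves (6). Its real or imaginary part is a real solution that grows exponentially. *Q.E.D.*

## E Proof of Proposition 5

Let $Y$ be as in Lemma 6, and put $W=Y^TY$. The entries of $Y$ now have modulus at most $1/\sqrt{50}$, so the eigenvalues of $W$ lie in $(0,9/50]$. For $\tau\in[0,1]$, define

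$$T_\tau(z)=\operatorname{diag}(1-\tau+\tau/z,1,\dots,1),$$

$$\chi_\tau(z)=z\det\big((z-1)^2I+(\tfrac32z-1)T_\tau(z)W\big).$$

When class 0 has age $\tau\in\{0,1\}$, the local equations are

$$(z-1)u=AE\xi,\qquad(z-1)\xi=-(\tfrac32z-1)T_\tau(z) V^{-1}E^Tu.$$

Their nonzero eigenvalues are therefore roots of $\chi_\tau$.

Each $\chi_\tau$ is monic of degree $2L+1$. The roots of $\chi_0$ are zero and the roots of $z^2+(\frac32g-2)z+1-g$, where $g$ ranges over the eigenvalues of $W$. Such a quadratic is positive at $\pm1$ and has its constant term in $(0,1)$, so its roots lie in the open unit disc. By continuity, it remains to show that no $\chi_\tau$ has a root on the unit circle.

Clearly $\chi_\tau(1)\ne0$. Suppose that $z=e^{\mathrm i\omega}$ is a root, with $0<\omega\le\pi$. Let $v$ be a corresponding null vector, and put $w=Wv$. Since $(z-1)^2=-z(2-2\cos\omega)$, we have

$$(2-2\cos\omega)\,w^*W^{-1}w=\sum_i\kappa_i|w_i|^2,\qquad\kappa_i=(\tfrac32-z^{-1})[T_\tau(z)]_{ii}.$$

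The imaginary part of each $\kappa_i$ is a convex combination of $\sin\omega$ and $(2\cos\omega-\frac32)\sin\omega$. If $\cos\omega>3/4$, it is positive, whereas the left side is real. If $\cos\omega\le3/4$, the left side is at least $\frac{25}9\|w\|^2$, whereas $|\kappa_i|\le\frac52$. Both cases are impossible. *Q.E.D.*
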